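# CHANNEL BUDGETS FOR NONLINEAR INVARIANCE: AUGMENTATION PORTFOLIOS AS ELECTRICAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many reusable augmentations does a nonlinear representation need, and how many labels can they replace? We study an unknown, sufficiently smooth mixing of a signal with a background on a compact homogeneous manifold. Each source supplies a noiseless reference and $q$ noisy views. Unknown channels produce the views by applying fixed isometries to the latent background. We show that the minimax risk is governed by random walk on the group these channels generate. Under a small-divisor condition, $n$ unlabeled sources are asymptotically worth between $\mathcal Cn/\kappa$ and $\mathcal Cn$ labeled examples. Here $\mathcal C$ is $2q$ times the escape probability of the walk, and $\kappa>1$ bounds the distortion of the mixing. The bounds meet as $\kappa\downarrow1$. The condition holds for every covering portfolio when the background has finite fundamental group. In every background dimension, the supervised rate requires exactly two channels if they are drawn from a nonabelian compact connected Lie group, and three if that group is abelian. Almost every portfolio of that size attains it.

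## 1 INTRODUCTION

A portfolio of augmentation channels is useful when it separates signal from background. For linear views, Anonymous (2026) determines how large the portfolio must be to cover the background. If each channel changes at most $r$ of $m$ background directions, complete coverage takes $1+\lceil m/r\rceil$ views. That paper leaves nonlinear representations open.

The nonlinear problem has another source of information. An augmented view of one source can resemble a second source, whose own views resemble further sources. A learner can therefore use compositions of channels that were never applied. In the linear model, all such chains stay in the span of the original changes. On a compact background, a few channels can generate dense chains. However, every link has an estimation error, and it is unclear whether long chains can be used without losing accuracy.

We answer this through an electrical network. Its vertices are the compositions of channels, and each channel application is a unit resistor. The relevant quantity is the network's *capacity* $\mathcal C$, the effective conductance from one vertex to infinity.

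**Contributions.** We make two contributions. Both concern a smooth unknown mixing, a noiseless reference view, and deterministic channels that act isometrically on the latent background.

First, we determine the value of a portfolio in labeled examples (Theorem 5.1). Asymptotically, no estimator extracts more than $\mathcal C$ labels per source. Under a small-divisor condition, averaging along a random walk of fitted channels extracts at least $\mathcal C/\kappa$. This gives the minimax rate at every distortion level $\kappa$, and the exact constant as $\kappa\downarrow1$. When $\mathcal C=0$, the supervised rate is unattainable even with complete coverage.

Second, we determine the channel budget for that rate (Theorem 5.2). Counting the reference, it is three views for nonabelian transformation groups and four for abelian groups, whatever the value of $m$. On backgrounds with finite fundamental group, including spheres of dimension at least two, *every* covering portfolio attains the rate. For abelian groups, we also find the best rates below the budget (Theorem 5.3).

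### 1.1 Related work

Von Kügelgen et al. (2021) identify content under nonlinear mixing when augmentations vary the style coordinates continuously. Eastwood et al. (2023) and Smith (2026) identify finer structure. These are population results. Analyses based on the augmentation graph control learned features through its spectrum or conductance (HaoChen et al., 2021; Oberman, 2026). Other work studies estimation with a known group action (Tahmasebi et al., 2026), or with an unknown subgroup of a known finite group (Soleymani et al., 2026). Here the channels are unknown nonlinear maps and there are no labels. To our knowledge, minimax rates and constants for this finite-portfolio problem were not previously known.

Several ingredients are classical. Variances of linear estimates from differences are effective resistances (Bailey & Cameron, 2013). They behave differently on lattices of dimension one, two, and three (Barooah & Hespanha, 2009). Small divisors govern boxcar deconvolution (Johnstone & Raimondo, 2004; De Canditiis & Pensky, 2006), which resembles the linearization of our abelian case. Averages of rotations on spherical harmonics have the spectral measure of a Cayley graph as their limiting spectrum (Lubotzky et al., 1986; Gamburd et al., 1999).

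We need that limit after an unknown change of coordinates, and for the unbounded test function $1/\lambda$. We obtain it without assuming a uniform spectral gap, using the Solovay–Kitaev bound in the form given by Varjú (2013). The final filter and the least favorable prior follow Pinsker (1980).

**Notation.** Volume measures have mass one, and $\|\cdot\|$ is the $L^2$ norm. The Laplacian $\Delta$ is nonnegative. An eigenfunction with eigenvalue $\mu^2$ has *frequency* $\mu$. We put $\|F\|_s=\|(I+\Delta)^{s/2}F\|$. Operators act coordinatewise on vector-valued functions.

## 2 MODEL SETUP

The background lies on a known closed connected smooth submanifold $\mathcal M\subset\mathbb R^p$ of dimension $m\ge1$. A compact connected Lie group $G$ acts on $\mathcal M$ smoothly, faithfully, and transitively by isometries. Examples are rotations of a sphere and translations of a flat torus. The signal has $k\ge1$ coordinates with periodic boundary conditions. Put $\mathcal X=\mathbb T^k\times\mathcal M$ and $d=k+m$.

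A *mixing* is a diffeomorphism $g$ of $\mathbb R^k\times\mathcal M$ that commutes with integer shifts of $\mathbb R^k$. Thus $g-\mathrm{id}$ is a function on $\mathcal X$. Let $y(x)$ denote the first $k$ coordinates of $x$. We fix the signal coordinates by requiring

$$\int_{\mathcal M}y(g(z,h))\,dh=z. \tag{1}$$

A reparametrization achieves this whenever the left side is a diffeomorphism in $z$. The target is the encoder $f_g=y\circ g^{-1}$, which returns the signal $z$ of $x=g(z,h)$.

A *portfolio* is a tuple $\gamma_1,\dots,\gamma_q\in G$. Define $T_\gamma(g(z,h))=g(z,\gamma h)$ and $T_e=T_{\gamma_e}$. Each of $n$ independent sources supplies $b=q+1$ views:

$$x_i\sim\mathrm{Unif}([0,1)^k\times\mathcal M),\qquad x_i^{(e)}=T_e(x_i)+\sigma\varepsilon_i^{(e)},\quad e=1,\dots,q. \tag{2}$$

Here $\sigma>0$, and the noises are independent standard Gaussian vectors in $\mathbb R^{k+p}$. The reference law contains no information about $g$. The latent signal and background are generally dependent.

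Let $\rho_g$ be the density of the image of volume under $g$. Define the *distortion*

$$\kappa_g=\frac{\sup\rho_g}{\inf\rho_g}\,\sup_x\|Df_g(x)\|_{\rm op}^2.$$

**Assumption 2.1 (Smooth mixing).** Fix an integer $\beta\ge d+2$, radii $0<Q\le B$, and $\kappa>1$. The class $\mathcal G$ consists of the mixings satisfying (1) and

$$\|g-\mathrm{id}\|_\beta\le B,\quad \|g^{-1}-\mathrm{id}\|_\beta\le B,\quad \|f_g-y\|_\beta\le Q,\quad \kappa_g\le\kappa.$$

For $Q=B$ and large $\kappa$, the last two conditions follow from the first two. For a fixed portfolio, the minimax risk is

$$R_n=\inf_{\widehat f}\sup_{g\in\mathcal G}\mathbb E\|\widehat f-f_g\|^2.$$

Let $V_K$ be the span of the eigenfunctions on $\mathcal X$ with frequency at most $K$. Weyl's law gives $\dim V_K\sim c_{\mathcal X}K^d$. Our benchmark is Pinsker's risk

$$\mathcal P(n)=\min_{K>0}\left\{Q^2K^{-2\beta}+\frac{k\sigma^2c_{\mathcal X}}{n}\,\frac{2\beta^2}{(\beta+d)(2\beta+d)}K^d\right\}. \tag{3}$$

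It is the asymptotic minimax risk given $n$ labels $f_g(x_i)+\sigma\varepsilon_i$ (Remark D.1). It is a constant multiple of $n^{-2\beta/(2\beta+d)}$, which we call the *supervised rate*.

## 3 FROM COVERAGE TO SIGNAL RECOVERY

### 3.1 Coverage and the contrast spectrum

On $L^2(\mathcal M)$, put $U_eF=F\circ\gamma_e$ and define

$$L=\sum_{e=1}^q(2I-U_e-U_e^{-1}),\qquad \langle F,LF\rangle=\sum_e\|F\circ\gamma_e-F\|^2. \tag{4}$$

This is the nonlinear counterpart of a contrast covariance. It commutes with $\Delta$. Choose a real orthonormal joint eigenbasis $\varphi_0=1,\varphi_1,\dots$, with frequencies $\nu_j$ and contrast eigenvalues $\lambda_j\in[0,4q]$.

Let $\Gamma$ be the group generated by the portfolio. We call the portfolio *covering* if $\lambda_j>0$ for all $j\ge1$. Since $\ker L$ consists of the $\Gamma$-invariant functions, this holds exactly when the closure $\overline\Gamma$ acts transitively.

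The positive eigenvalues can still approach zero. Put

$$N(K)=\sum_{0<\nu_j\le K}\lambda_j^{-1}.$$

The portfolio has *exponent* $\omega>0$ if, for some $c>0$,

$$\lambda_j\ge c\,\nu_j^{-2\omega}\qquad\text{for all }j\ge1. \tag{5}$$

**Proposition 3.1 (Exponents of portfolios).**

(a) If $\mathcal M$ has finite fundamental group, every covering portfolio has every exponent $\omega>0$.

(b) Suppose $G$ is nonabelian and $q\ge2$, or $G$ is abelian and $q\ge3$. Then Haar-almost every portfolio has an exponent $\omega<m/2$.

### 3.2 The population estimator and its network

For functions of the observation, define $L$ by (4) with $U_eF=F\circ T_e$. Then $P=I-L/(4q)$ is the transition operator of a lazy random walk along the channels and their inverses. Under coverage, (1) and the spectral theorem give $P^ty\to f_g$ in $L^2$.

Now join each $\gamma\in\Gamma$ to $\gamma_e\gamma$ by a unit resistor, for each $e$. Let $p_{\rm esc}$ be the probability that a walk with steps chosen uniformly from $\gamma_1^{\pm1},\dots,\gamma_q^{\pm1}$ never returns to its start. The *capacity* is

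$$\mathcal C=2q\,p_{\rm esc}. \tag{6}$$

Let $\varsigma$ be the spectral measure, at the identity, of this network's Laplacian on $\ell^2(\Gamma)$. The expected number of visits to the start is $1/p_{\rm esc}$, so

$$\mathcal C^{-1}=\int\lambda^{-1}\,\varsigma(d\lambda). \tag{7}$$

Capacity is also the infimum of the energies of finitely supported functions on $\Gamma$ that equal one at the identity (Woess, 2000). This explains its statistical role. A fine feature of the encoder at $x$ can be partly hidden by compensating features at the points $T_\gamma x$. Capacity measures the contrast energy that cannot be hidden.

## 4 AVERAGING ALONG FITTED CHANNELS

### 4.1 Fitting

The estimator has two frequency cutoffs $K<J$ and a power $t$.

1. Regress $x_i^{(e)}-x_i$ on $V_J$ by least squares. Add the identity and take the nearest point in $\mathbb R^k\times\mathcal M$. Call the resulting map $\widehat T_e$.
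2. Form the transition operator
$$\widehat PF=\frac12F+\frac1{4q}\sum_e\big(F\circ\widehat T_e+F\circ\widehat T_e^{-1}\big).$$
3. With $S=\big(I-(\sqrt\Delta/K)^\beta\big)_+$, return
$$\widehat f=y+\mathrm{Proj}_Q\big[S(\widehat P^ty-y)\big]. \tag{8}$$

Here $\mathrm{Proj}_Q$ projects onto the $L^2$ ball of radius $Q$. If some $\widehat T_e$ is undefined or is not a diffeomorphism, return $y$.

### 4.2 Choosing the power and cutoffs

Given an exponent $\omega$ with $\beta>d+1+6\omega$, choose

$$\frac{\beta}{\beta-2\omega}<\alpha<\frac{\beta}{d+1+4\omega},\qquad J=K^\alpha,\qquad t=\lceil J^{2\omega}\log^2n\rceil. \tag{9}$$

The channels are undersmoothed because the walk can amplify their bias. The portfolio enters the procedure only through $\omega$ and the choice of $K$.

## 5 RISK AND THE CHANNEL BUDGET

All results assume model (2) and Assumption 2.1. The portfolio is fixed as $n\to\infty$.

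### 5.1 The value of a portfolio in labels

**Theorem 5.1 (Capacity and minimax risk).**

(a) For every portfolio with $\mathcal C>0$,
$$R_n\ge(1-o(1))\,\mathcal P(\mathcal Cn).$$
For every portfolio with $\mathcal C=0$, we have $R_n/\mathcal P(n)\to\infty$.

(b) Suppose the portfolio has an exponent $\omega<m/2$ and $\beta>d+1+6\omega$. Then $\mathcal C>0$, and
$$(1-o(1))\,\mathcal P(\mathcal Cn)\le R_n\le(1+o(1))\,\mathcal P(\mathcal Cn/\kappa). \tag{10}$$
Estimator (8) attains the upper bound when $K$ is the minimizer defining $\mathcal P(\mathcal Cn/\kappa)$.

The two sides of (10) differ by the factor $\kappa^{2\beta/(2\beta+d)}$. The data contain $qn$ pairs, and labeling both ends of each pair would take $2qn$ labels. As $\kappa\downarrow1$, the unlabeled pairs replace exactly the fraction $p_{\rm esc}$ of that number.

### 5.2 How many channels are needed?

**Theorem 5.2 (Channel budget).**

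(a) If $\mathcal M$ has finite fundamental group, every covering portfolio has $\mathcal C>0$ and satisfies (10).

For the remaining statements, assume $\beta>d+1+3m$.

(b) A portfolio has $R_n=O(\mathcal P(n))$ if and only if $N(K)=O(K^m)$.

(c) The smallest $q$ for which some portfolio has $R_n=O(\mathcal P(n))$ is
$$q_*=\begin{cases}2,&G\text{ nonabelian},\\3,&G\text{ abelian}.\end{cases}$$
For $q\ge q_*$, almost every portfolio satisfies (10) and has the largest capacity available in $G^q$. This capacity is $4q(q-1)/(2q-1)$ for nonabelian $G$, and that of the lattice $\mathbb Z^q$ for abelian $G$.

Part (a) says that coverage alone guarantees the supervised rate on these backgrounds. This fails on a torus. A single generic translation covers a torus of any dimension, but the resulting estimation problem is harder.

**Theorem 5.3 (Rates below the abelian budget).** Let $G$ be abelian and $\beta>d+1+6m$. Every portfolio with $q\le2$ satisfies, for large $n$,

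$$R_n\ge c\begin{cases}n^{-2\beta/(2\beta+d+m)},&q=1,\\ (\log n/n)^{2\beta/(2\beta+d)},&q=2.\end{cases}$$

Estimator (8) attains these rates for badly approximable portfolios, meaning those with exponent $m/q$. Such portfolios exist for every $m$.

## 6 EXAMPLES

Table 1 evaluates (6) for generic portfolios. The entry for $\mathbb Z^3$ is Pólya's escape probability.

**Table 1: Value of generic portfolios in the limit $\kappa\downarrow1$.**

| Channels | Group $\Gamma$ | $p_{\rm esc}$ | Labels per source |
|---|---|---|---|
| One | $\mathbb Z$ | $0$ | $0$ |
| Two, commuting | $\mathbb Z^2$ | $0$ | $0$ |
| Two, noncommuting | Free | $2/3$ | $8/3$ |
| Three, commuting | $\mathbb Z^3$ | $\approx0.659$ | $\approx3.96$ |
| Three, noncommuting | Free | $4/5$ | $24/5$ |

For an explicit portfolio on $S^2$, take rotations by $\arccos(1/3)$ about two perpendicular axes. They generate a free group (Świerczkowski, 1958). This group is dense, because proper closed subgroups of $SO(3)$ are virtually abelian. Theorem 5.2(a) applies with $\mathcal C=8/3$.

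On a flat torus, each channel moves every background by one fixed vector. Three generic vectors give the supervised rate even when $m$ is much larger than three. This is consistent with the linear budget of Anonymous (2026), since the chains use the compactness of the torus to become dense.

## 7 CONCLUSIONS AND DISCUSSION

In this model, coverage makes the population walk recover the signal, while capacity determines its statistical value under the stated small-divisor condition. The number of channels needed for the supervised rate depends on commutativity and not on background dimension. The rate itself, and the smoothness we require, still depend on dimension.

Our analysis assumes a noiseless reference, a known observation manifold, and deterministic channels that are isometries in latent coordinates. The tuning uses the class parameters. At a fixed distortion level, we determine the constant only within the factor in (10). Noisy references, expanding transformations such as zooms, and adaptive tuning remain open.

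## SUPPLEMENTARY MATERIAL

**Guide to the proofs of the main results.** Appendix A collects standard facts.

- **Contrast spectrum.** Appendix B proves Proposition 3.1 and connects the inverse contrast trace to capacity.
- **Upper bound.** Appendix C linearizes the fitted walk and proves the upper bound in Theorem 5.1.
- **Lower bounds.** Appendix D proves Theorem 5.1(a) and a general bound in terms of the contrast spectrum.
- **Budgets.** Appendix E proves Theorems 5.2 and 5.3.

## A CONVENTIONS AND STANDARD FACTS

Constants may depend on the manifold, portfolio, noise level, and fixed parameters. They do not depend on $n$, $K$, or $g\in\mathcal G$. All error terms are uniform in $g$. We abbreviate $f=f_g$ and $\rho=\rho_g$.

**(F1) Band-limited functions.** Since $\mathcal X$ is homogeneous, the squares of an orthonormal basis of any Laplace eigenspace sum to a constant. Killing fields span the tangent spaces and act on $V_K$ with norm $O(K)$. Hence, for $K\ge1$,

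$$\|F\|_{C^r}\le C_rK^{r+d/2}\|F\|\qquad(F\in V_K).$$

By dyadic summation, the part of $F\in H^\beta$ above frequency $K$ has $C^r$ norm at most $CK^{r+d/2-\beta}\|F\|_\beta$ when $r<\beta-d/2$.

**(F2) Composition.** The space $H^s$ is an algebra for $s>d/2$. Composition with $g^{\pm1}$ is uniformly bounded on $H^s$ for integers $0\le s\le\beta$ (see Inci et al., 2013). Consequently, $T_\gamma-\mathrm{id}$ is bounded in $H^\beta\subset C^2$, uniformly in $\gamma\in G$. The density $\rho$ is bounded above and below. The Jacobian $\rho^{-1}\circ g$ is bounded in $H^{\beta-1}$.

**(F3) Heat kernel.** For $0<\tau\le1$, the heat kernel of $\mathcal M$ satisfies, at distance $r$,

$$c\tau^{-m/2}e^{-Cr^2/\tau}\le H_\tau\le C\tau^{-m/2}e^{-cr^2/\tau}$$

(Li & Yau, 1986).

The operators $U_\gamma F=F\circ T_\gamma$ are unitary on $L^2(\rho)$, and $0\preceq P\preceq I$ there. An orthonormal eigenbasis of $L$ consists of the functions $(\phi\varphi_j)\circ g^{-1}$, where $\phi$ ranges over the real Fourier basis of $\mathbb T^k$. We call the frequency of $\phi\varphi_j$ their *latent frequency*.

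Under coverage, $L^+$ denotes the inverse of $L$ off its kernel, extended by zero. We regard $S$ as a map from $L^2(\rho)$ to $L^2(dx)$, so $S^*=\rho^{-1}S$.

## B THE CONTRAST SPECTRUM

### B.1 Exponents

*Proof of Proposition 3.1.* We use two facts about a compact connected semisimple Lie group. The pairs generating a dense subgroup contain a nonempty open set (Field, 1999). For any such pair, every group element is within $\epsilon$ of a word of length $O(\log^3(2/\epsilon))$ in the pair and its inverses (Varjú, 2013, Lemma 5 and Theorem 6).

Let $H$ be the identity component of $\overline\Gamma$, and let $H'=[H,H]$. This subgroup is compact, connected, semisimple or trivial, and normal in $\overline\Gamma$. Since $\Gamma\cap H$ is dense in $H$, its commutator subgroup is dense in $H'$. Thus $\Gamma$ contains a pair generating a dense subgroup of $H'$.

Both $L$ and $\Delta$ preserve the $H'$-invariant functions and their orthogonal complement. Let $F$ be a unit eigenfunction of frequency $\nu$ in that complement. Then

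$$\int_{H'}\|F\circ\gamma-F\|^2d\gamma=2,\qquad \|F\circ\gamma-F\circ\gamma'\|\le C\nu\operatorname{dist}(\gamma,\gamma').$$

Some word of length $\ell\le C\log^3(2+\nu)$ in the channels therefore moves $F$ by at least one. By the triangle inequality, some channel moves it by at least $1/\ell$. Hence

$$\langle F,LF\rangle\ge c\log^{-6}(2+\nu). \tag{11}$$

It remains to consider $H'$-invariant functions. Under coverage, $H$ has finitely many closed orbits on the connected manifold $\mathcal M$, so it is transitive. The quotient $\mathcal M/H'$ is a homogeneous space of the torus $H/H'$. It is therefore a torus $\mathbb T^{m'}$.

The quotient map is a fiber bundle with connected fibers, so $\pi_1(\mathcal M)$ surjects onto $\mathbb Z^{m'}$. If $\pi_1(\mathcal M)$ is finite, then $m'=0$. The invariant functions are constant, and (11) proves (a).

For (b), almost every portfolio with $q\ge2$ generates a dense subgroup of $G$ (Auerbach, 1934). Then $H'=[G,G]$. The channels act on $\mathcal M/[G,G]$ by independent uniform translations $\theta_e$. The character with index $\xi\in\mathbb Z^{m'}$ pulls back to a Laplace eigenfunction, because each character of $G$ occurs at most once in $L^2(\mathcal M)$. Its frequency is the norm of its gradient, which is comparable to $|\xi|$. Its contrast eigenvalue is

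$$\lambda_\xi=4\sum_e\sin^2(\pi\xi\cdot\theta_e). \tag{12}$$

For $\xi\ne0$, this is almost surely positive, and $\Pr(\lambda_\xi\le|\xi|^{-2\omega})\le C|\xi|^{-q\omega}$. Borel–Cantelli and (11) give (5) for any $\omega>m'/q$. If $G$ is nonabelian, faithfulness gives $m'<m$. Thus $m'/q<m/2$ in both cases of (b). □

### B.2 Small contrast eigenvalues are rare

Put $M(K,\delta)=\#\{j:0<\nu_j\le K,\ \lambda_j\le\delta\}$. The next proof compares traces at two scales, a device also used in the spectral gap estimates of Varjú (2013).

**Lemma B.1 (Counting bound).** If the portfolio has exponent $\omega$ and $\omega'>\omega$, then

$$M(K,\delta)\le CK^m\delta^{m/(2\omega')}\qquad(K\ge1,\ \delta>0).$$

*Proof.* By Weyl's law and monotonicity, it suffices to take $\delta=1/s$ for large integers $s$. Put $K'=s^{1/(2\omega')}$. If $K<K'$, then (5) makes the count zero.

Suppose $K\ge K'$. By (F3), there is a constant $C_1$ such that

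$$H_{K^{-2}}\le C(K/K')^mH_{C_1K'^{-2}}$$

pointwise. Let $W_s$ be the lazy walk on $\Gamma$ after $s$ steps. On $L^2(\mathcal M)$,

$$\operatorname{tr}(P^se^{-\tau\Delta})=\mathbb E\int H_\tau(W_sh,h)\,dh.$$

All eigenvalues of $P$ are nonnegative. Each counted index contributes at least a fixed positive constant to this trace at $\tau=K^{-2}$. Therefore

$$M(K,1/s)\le C(K/K')^m\Big[1+\sum_{j\ge1}\exp\big(-cs\nu_j^{-2\omega}-C_1\nu_j^2/K'^2\big)\Big].$$

Choose $\omega<\omega''<\omega'$ and split the sum at $\nu_j=s^{1/(2\omega'')}$. Below this point, there are polynomially many terms, each at most $\exp(-cs^{1-\omega/\omega''})$. Above it, $\nu_j/K'$ exceeds a positive power of $s$, and Weyl's law bounds the Gaussian tail. The bracket is thus bounded. □

### B.3 The network limit in observed coordinates

**Lemma B.2 (Limiting spectrum).** Let $a$ be Lipschitz and compactly supported on $[0,\infty)$, and put $A=a(\sqrt\Delta/K)$ on $\mathcal X$. For every portfolio and every continuous $w$ on $[0,4q]$,

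$$\operatorname{tr}\big(w(L)\rho^{-1}A\big)=\operatorname{tr}(A)\int\rho^{-1}dx\int w\,d\varsigma+o(K^d).$$

*Proof.* The left side is $O(\|w\|_\infty K^d)$, so it suffices to treat polynomials. Expand $w(L)$ into finitely many operators $U_\gamma$. The coefficient of the identity is $\int w\,d\varsigma$. By (F1), $\operatorname{tr}(\rho^{-1}A)=\operatorname{tr}(A)\int\rho^{-1}$. It remains to prove

$$\operatorname{tr}(FU_\gamma A)=o(K^d) \tag{13}$$

for fixed $\gamma\ne1$ and uniformly bounded multipliers $F$.

Let $(\phi_i)$ be a Laplace eigenbasis on $\mathcal X$ with frequencies $\mu_i$. For a fixed smooth function $\chi$, put $\chi_{ij}=\langle\chi\phi_i,\phi_j\rangle$. If $\mu_i>0$, then

$$\sum_j(\mu_i-\mu_j)^2\chi_{ij}^2\le\mu_i^{-2}\|(\Delta-\mu_i^2)(\chi\phi_i)\|^2\le C.$$

For $\mu_i=0$, the sum is $\|\nabla\chi\|^2$. The assumptions on $a$ give $\|[\chi,A]\|_{\rm HS}^2\le CK^{d-2}$. This commutator has rank $O(K^d)$, so its trace norm is $O(K^{d-1})$.

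Take the coordinates $\chi_l$ of a smooth embedding of $\mathcal X$, and set $D_l=\chi_l\circ T_\gamma-\chi_l$. For bounded multipliers $F_l$, cyclicity gives

$$\operatorname{tr}(F_lD_lU_\gamma A)=\operatorname{tr}(F_lU_\gamma[\chi_l,A]).$$

Use $F_l=FD_l|D|^{-2}\mathbf 1_{|D|>\epsilon}$ and sum over $l$. The set $\{|D|>\epsilon\}$ then contributes $O(K^{d-1}/\epsilon)$ to (13). By Cauchy–Schwarz and (F1), its complement contributes at most

$$C\sum_{\mu_i\le CK}\|\mathbf 1_{|D|\le\epsilon}\phi_i\|\le CK^d\operatorname{vol}\{|D|\le\epsilon\}^{1/2}.$$

Since $g$ is uniformly bi-Lipschitz, this volume is at most $C\operatorname{vol}\{h:\operatorname{dist}(\gamma h,h)\le C\epsilon\}$. A nontrivial isometry of a connected manifold has a null fixed set. Letting $K\to\infty$ and then $\epsilon\downarrow0$ proves (13). □

Under coverage, $\Gamma$ is infinite. There is then no nonzero constant in $\ell^2(\Gamma)$, so $\varsigma(\{0\})=0$.

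**Lemma B.3 (Inverse contrast trace).** Assume coverage.

(a) Suppose $N(K)\le CK^s\log^{s'}(2K)$ for all $K\ge1$, where $s'\ge0$ and $s<2\beta-2-k$. Then
$$\operatorname{tr}(SL^+S^*)\le C'K^{k+s}\log^{s'}(2K).$$

(b) If the portfolio has an exponent $\omega<m/2$, then $\mathcal C>0$ and
$$\operatorname{tr}(SL^+S^*)=\mathcal C^{-1}\operatorname{tr}(S^2)\int\rho^{-1}dx+o(K^d).$$

*Proof.* By (F2), $\|(S^*F)\circ g\|_{\beta-1}\le CK^{\beta-1}\|F\|$. Let $\Pi_0$ project onto latent frequencies at most $K$. For $l\ge1$, let $\Pi_l$ project onto those in $(2^{l-1}K,2^lK]$. Then $\|S\Pi_l\|_{\rm op}\le C2^{-l(\beta-1)}$.

These projectors commute with $L$. For any $w\ge0$ with $w(0)=0$, it follows that

$$\operatorname{tr}(Sw(L)S^*)\le CK^k\sum_{l\ge0}2^{-l(2\beta-2-k)}\sum_{0<\nu_j\le2^lK}w(\lambda_j). \tag{14}$$

This proves (a).

For (b), apply Lemma B.1 with $\omega'<m/2$ and sum over dyadic ranges of $\lambda_j$. With $c_1=m/(2\omega')-1>0$,

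$$\sum_{0<\nu_j\le K,\ \lambda_j\le\delta}\lambda_j^{-1}\le CK^m\delta^{c_1}.$$

In particular, $N(K)=O(K^m)$, and the full trace is $O(K^d)$.

Put $w_\delta(\lambda)=\min(\lambda/\delta^2,1/\lambda)$. By (14), replacing $L^+$ with $w_\delta(L)$ changes the trace by at most $CK^d\delta^{c_1}$. Apply Lemma B.2 with $A=S^2$ and $w=w_\delta$. It shows that the integrals $\int w_\delta\,d\varsigma$ are bounded uniformly in $\delta$. They increase to $\mathcal C^{-1}$ by (7). Letting $\delta\downarrow0$ proves both claims. □

## C RISK OF THE FITTED WALK

**Proposition C.1 (Risk bound).** Suppose the portfolio has exponent $\omega$, with $\beta>d+1+6\omega$. Let $n^c\le K\le Cn^{1/(2\beta+d)}$, and use (9). Then

$$\big(\mathbb E\|\widehat f-f\|^2\big)^{1/2}\le\left\{Q^2K^{-2\beta}+(1+o(1))\frac{k\sigma^2\kappa\inf\rho}{n}\operatorname{tr}(SL^+S^*)\right\}^{1/2}+o(K^{-\beta}).$$

*Proof.* **Step 1: channel errors.** Let $\eta_e$ be the error of the fitted channel before the nearest-point projection. Write $\eta_e=\overline\eta_e+\zeta_e$, where $\overline\eta_e$ is its conditional mean given the references.

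By (9), $J^d\le K^\beta\le C\sqrt n$. The matrix Chernoff inequality (Tropp, 2012) and (F1) put the empirical Gram matrix of $V_J$ within $1/\log n$ of the identity, except with probability $O(n^{-10})$.

The part of $T_e-\mathrm{id}$ above frequency $J$ has norm $O(J^{-\beta})$ and supremum $O(J^{d/2-\beta})$. By Bernstein's inequality, its empirical norm is also $O(J^{-\beta})$, except with probability $e^{-cn/J^d}$. Condition on references satisfying these events. Least squares contracts the empirical norm, so

$$\|\overline\eta_e\|\le CJ^{-\beta},\qquad \|\overline\eta_e\|_{C^r}\le CJ^{r+d/2-\beta}\quad(r=0,1). \tag{15}$$

The coordinates of the fields $\zeta_e$ are independent centered Gaussian elements of $V_J$. Each has covariance at most $(1+o(1))\sigma^2I/n$. By (F1) and a union bound over a polynomially fine net, $\|\zeta_e\|_{C^r}\le CJ^{r+d/2}\sqrt{\log n/n}$ except with probability $O(n^{-10})$. On that event,

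$$\|\eta_e\|_{C^r}\le CJ^{r+d/2}K^{-\beta}=:\epsilon_r\to0\qquad(r=0,1). \tag{16}$$

Thus $\widehat T_e\circ T_e^{-1}$ is $C^1$-close to the identity, and $\widehat T_e$ is a diffeomorphism. The loss is always bounded, so the exceptional events contribute negligibly.

**Step 2: one move.** Extend functions off $\mathbb R^k\times\mathcal M$ by nearest-point projection. Suppose $F$ has bounded first and second derivatives, and put

$$\mathcal D_eF=(DF\circ T_e)\eta_e.$$

This function has Lipschitz constant $O(\epsilon_1)$. Taylor's formula gives $F\circ\widehat T_e-F\circ T_e=\mathcal D_eF+O(\epsilon_0^2)$.

For the inverse move, let $x'=T_e^{-1}x$, $x''=\widehat T_e^{-1}x$, and $\widetilde F=U_e^{-1}F$. Then $|x''-x'|\le C\epsilon_0$, and

$$F(x'')-F(x')=\widetilde F(T_ex'')-\widetilde F(\widehat T_ex'')=-\mathcal D_e\widetilde F(x')+O(\epsilon_0\epsilon_1).$$

In supremum norm, therefore,

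$$(\widehat P-P)F=\mathcal A_\eta F+O(\epsilon_0\epsilon_1),\qquad \mathcal A_\eta=\frac1{4q}\sum_e\big(\mathcal D_e-U_e^{-1}\mathcal D_eU_e^{-1}\big). \tag{17}$$

**Step 3: many moves.** The true channels are isometries for the distance transported by $g$. Couple the true and fitted walks by using the same channel choices. After $s$ steps, their distance is at most $Cs\epsilon_0$. Hence

$$\|(\widehat P^s-P^s)F\|_\infty\le Cs\epsilon_0\operatorname{Lip}(F).$$

Each $P^jy$ is an average of functions $y\circ T_\gamma$, so (17) applies to it uniformly in $j$. The identity $\widehat P^t-P^t=\sum_{s<t}\widehat P^s(\widehat P-P)P^{t-1-s}$ now gives

$$\widehat P^ty-P^ty=\sum_{s<t}P^s\mathcal A_\eta P^{t-1-s}y+O(t^2\epsilon_0\epsilon_1).$$

Replacing $\eta$ by $\zeta$ costs $O(tJ^{-\beta})$ in $L^2$, by (15). Both errors are $o(K^{-\beta})$, because (9) gives

$$t^2\epsilon_0\epsilon_1\le CJ^{4\omega+d+1}K^{-2\beta}\log^4n=o(K^{-\beta}),\qquad tJ^{-\beta}\le CJ^{2\omega-\beta}\log^2n=o(K^{-\beta}).$$

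Write $P^jy=f+r_j$. By (1), $r_0\circ g$ has zero background mean, and its $H^\beta$ norm is at most $B$. On such functions, $P^j$ multiplies components of latent frequency $\mu$ by at most $e^{-cj\mu^{-2\omega}}$. Thus

$$\|r_t\|\le C\big(e^{-ctJ^{-2\omega}}+J^{-\beta}\big)=o(K^{-\beta}).$$

Choosing $d/2+1<s'<\beta-2\omega$, Sobolev embedding also gives

$$\|r_j\|_{C^1}\le C(1+j)^{-(\beta-s')/(2\omega)}, \tag{18}$$

which is summable in $j$.

Put $G_t=(4q)^{-1}\sum_{s<t}P^s$. Since $f$ is invariant, we have shown that

$$\widehat P^ty-f=Z+Z'+o(K^{-\beta})$$

in $L^2$, where

$$Z=G_t\sum_e(I-U_e^{-1})\big[(Df\circ T_e)\zeta_e\big],\qquad Z'=\sum_{s<t}P^s\mathcal A_\zeta r_{t-1-s}.$$

**Step 4: variances.** We compute the moments of $Z$ and $Z'$ given the references, without restricting the noise to (16). For a bounded vector field $v$ and scalar $F$,

$$\operatorname{Var}\int(v^{\rm T}\zeta_e)F\rho\,dx\le(1+o(1))\frac{\sigma^2}{n}\sup\rho\,\|v\|_\infty^2\|F\|_{L^2(\rho)}^2.$$

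Summing over an orthonormal basis shows that any Hilbert–Schmidt operator $W:L^2(\rho)\to L^2(dx)$ satisfies

$$\mathbb E\|W(v^{\rm T}\zeta_e)\|^2\le(1+o(1))\frac{\sigma^2}{n}\sup\rho\,\|v\|_\infty^2\|W\|_{\rm HS}^2. \tag{19}$$

On an eigenvalue $\lambda>0$ of $L$, the operator $G_t$ lies between $0$ and $1/\lambda$. Therefore

$$\sum_e\|SG_t(I-U_e^{-1})\|_{\rm HS}^2=\operatorname{tr}(SG_tLG_tS^*)\le\operatorname{tr}(SL^+S^*).$$

Apply (19) to the $k$ rows of $Df\circ T_e$. Independence across channels gives

$$\mathbb E\|SZ\|^2\le(1+o(1))\frac{k\sigma^2\kappa\inf\rho}{n}\operatorname{tr}(SL^+S^*). \tag{20}$$

For the other term, Minkowski's inequality gives

$$\big(\mathbb E\|SZ'\|^2\big)^{1/2}\le Cn^{-1/2}\sum_{s<t}\|SP^s\|_{\rm HS}\|r_{t-1-s}\|_{C^1}.$$

Fix $s_0$. By (18), the terms with $s<s_0$ contribute $o(\sqrt{K^d/n})$. For $s\ge s_0$, monotonicity and Lemma B.2 give

$$\|SP^s\|_{\rm HS}^2\le CK^d\left\{\int\Big(1-\frac{\lambda}{4q}\Big)^{2s_0}d\varsigma+o(1)\right\}.$$

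The integral tends to $\varsigma(\{0\})=0$ as $s_0\to\infty$. With (18), this yields $\mathbb E\|SZ'\|^2=o(K^d/n)=o(K^{-2\beta})$.

Before the final projection, the error is $(S-I)(f-y)+SZ+SZ'+o(K^{-\beta})$. The first term is deterministic and has norm at most $QK^{-\beta}$. The second is centered, so their mean squares add. The projection cannot increase the error, since $\|f-y\|\le Q$. □

*Proof of the upper bound in Theorem 5.1(b).* Lemma B.3(b) gives $\mathcal C>0$ and evaluates the trace in Proposition C.1. Moreover, $(\inf\rho)\int\rho^{-1}\le1$, and Weyl's law gives

$$\operatorname{tr}(S^2)\sim c_{\mathcal X}K^d\,d\int_0^1(1-r^\beta)^2r^{d-1}dr=\frac{2\beta^2c_{\mathcal X}K^d}{(\beta+d)(2\beta+d)}.$$

The resulting bound is (3) with $n$ replaced by $\mathcal Cn/\kappa$. □

## D LOWER BOUNDS

### D.1 A family of mixings

Let $\psi$ range over the orthonormal vector fields $\phi(z)\varphi_j(h)\mathbf e_l$, where $j\ge1$ and $\mathbf e_l$ is a coordinate vector in $\mathbb R^k$. Write $\mu_\psi$ for the frequency and $\lambda_\psi=\lambda_j$. Define

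$$v=\sum_{\mu_\psi\le2K}\vartheta_\psi\psi,\qquad g_v(z,h)=(z+v(z,h),h),\qquad u_v=f_{g_v}-y.$$

**Lemma D.1 (Local information).** Fix $C_0$. As $K\to\infty$, the following statements hold uniformly over $\|v\|\le C_0K^{-\beta}$. The map $g_v$ is a mixing satisfying (1), and

$$\kappa_{g_v}=1+o(1),\qquad \|u_v+v\|\le o(1)\|v\|,\qquad \|u_v+v\|_\beta=o(1).$$

The Fisher information for $\vartheta_\psi$ is at most

$$(1+o(1))\,n\sigma^{-2}\max(\lambda_\psi,K^{d+3-2\beta}). \tag{21}$$

*Proof.* Put $\epsilon=K^{1+d/2-\beta}$. By (F1), $\|v\|_{C^r}\le C_rK^{r-1}\epsilon$. Hence $g_v$ is a diffeomorphism with distortion $1+O(\epsilon)$. Condition (1) holds because $v$ has zero background mean.

The identity $u_v(y,h)=-v(y+u_v(y,h),h)$ gives

$$u_v+v=-\int_0^1D_zv(y+su_v,h)\,u_v\,ds. \tag{22}$$

This proves the $L^2$ claim. For the Sobolev claim, dilate a fixed finite atlas by $K$, and multiply $u_v$ and $v$ by $K$. The rescaled $v$ has $C^{\beta+1}$ norm $O(\epsilon)$. Implicit differentiation gives the same bound for the rescaled $u_v$. By (22), their sum has $C^\beta$ norm $O(\epsilon^2)$. Undoing the dilation gives

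$$\|u_v+v\|_{C^\beta}\le CK^{\beta-1}\epsilon^2=CK^{d+1-\beta}\to0.$$

Given a reference $(y,h)$, put $z=f_{g_v}(y,h)$. The mean of view $e$ is

$$\big(y+v(z,\gamma_eh)-v(z,h),\ \gamma_eh\big).$$

Also, $\partial z/\partial\vartheta_\psi=-(I+D_zv)^{-1}\psi(z,h)$. The nonzero part of the derivative of the mean is therefore

$$\psi(z,\gamma_eh)-\psi(z,h)+O(\epsilon|\psi(z,h)|).$$

The change of variables from $(y,h)$ to $(z,h)$ has Jacobian $1+O(\epsilon)$. By (4), the information is at most $(1+o(1))n\sigma^{-2}(\sqrt{\lambda_\psi}+C\epsilon)^2$. Since $\epsilon^2=o(K^{d+3-2\beta})$, this proves (21). □

In particular, if also $\|v\|_\beta\le Q'$ for a fixed $Q'<Q$, then $g_v\in\mathcal G$ for large $K$.

We use priors $\vartheta_\psi=\tau_\psi X_\psi$. The $X_\psi$ are independent, with a common compactly supported $C^1$ density of Fisher information $I_0$. If $I_\psi$ bounds the information in the data, the van Trees inequality (Gill & Levit, 1995) gives

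$$\mathbb E(\widehat\vartheta_\psi-\vartheta_\psi)^2\ge(I_\psi+I_0/\tau_\psi^2)^{-1}.$$

Apply it to $\widehat\vartheta_\psi=-\langle\widehat f-y,\psi\rangle$, conditionally on the other coefficients. Bessel's inequality and Lemma D.1 give

$$\big(\mathbb E\|\widehat f-f_{g_v}\|^2\big)^{1/2}\ge\Big\{\sum_\psi(I_\psi+I_0/\tau_\psi^2)^{-1}\Big\}^{1/2}-o(1)\sup\|v\|. \tag{23}$$

The expectation includes the prior, and the supremum is over its support.

### D.2 The capacity bound

*Proof of Theorem 5.1(a).* Fix a small $\delta>0$. Put $\overline\lambda_\psi=\max(\lambda_\psi,\delta)$ and

$$\mathcal C_\delta^{-1}=\int\max(\lambda,\delta)^{-1}d\varsigma,\qquad A_n=\frac{k\sigma^2c_{\mathcal X}}{\mathcal C_\delta n}.$$

The minimizer $K_*$ defining $\mathcal P(\mathcal C_\delta n)$ satisfies

$$Q^2=A_nK_*^{2\beta+d}\frac{\beta d}{(\beta+d)(2\beta+d)},\qquad \mathcal P(\mathcal C_\delta n)=A_nK_*^d\frac{\beta}{\beta+d}. \tag{24}$$

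Set $K=(1-\delta)K_*$. Use the modes with $\delta K\le\mu_\psi<K$, with

$$\tau_\psi^2=\frac{\sigma^2}{n\overline\lambda_\psi}\big\{(K/\mu_\psi)^\beta-1\big\}.$$

Choose the density of $X_\psi$ to have second moment at most one and $I_0\le1+\delta$. A smoothly truncated and rescaled Gaussian has these properties. Throughout the prior support, $\|v\|^2\le CK^d/n\le C'K^{-2\beta}$. Thus Lemma D.1 applies, and $I_\psi\le(1+o(1))n\overline\lambda_\psi/\sigma^2$.

Lemma B.2 with $g=\mathrm{id}$ gives

$$\frac{\sigma^2}{n}\sum_\psi\frac{a(\mu_\psi/K)}{\overline\lambda_\psi}\sim A_nK^d\,d\int_\delta^1a(r)r^{d-1}dr \tag{25}$$

for $a(r)=1-r^\beta$ and for $a(r)=r^\beta-r^{2\beta}$. The omitted modes with $j=0$ number only $O(K^k)$. The cutoff at $\delta$ is handled by upper and lower Lipschitz approximations.

The second choice of $a$, together with (24), gives

$$\limsup\mathbb E\|v\|_\beta^2\le(1-\delta)^{2\beta+d}Q^2.$$

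This squared norm is a sum of $O(K^d)$ independent terms, each $O(K^{-d})$. Hoeffding's inequality shows that $g_v\in\mathcal G$ except with probability $e^{-cK^d}$. We may restrict attention to estimators with $\|\widehat f-y\|\le Q$, so the exceptional event contributes $o(K^{-2\beta})$.

The first choice of $a$ and (23) now give

$$R_n\ge\frac{1-o(1)}{1+\delta}A_nK^d\,d\int_\delta^1(1-r^\beta)r^{d-1}dr\ge(1-O(\delta)-o(1))\,\mathcal P(\mathcal C_\delta n).$$

The constant in $O(\delta)$ depends only on $d$ and $\beta$. By (7), $\mathcal C_\delta\downarrow\mathcal C$ as $\delta\downarrow0$. This proves both cases. □

**Remark D.1 (The labeled benchmark).** With $n$ noisy labels, the information for each $\vartheta_\psi$ is $(1+o(1))n/\sigma^2$. The preceding proof with $\overline\lambda_\psi=1$ gives the lower bound $(1-o(1))\mathcal P(n)$ on $\mathcal G$. Regressing the labels minus $y(x_i)$ on $V_J$ and applying $S$ attains it, by Step 1 of Proposition C.1.

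### D.3 A bound at every frequency

Put $\overline N(K)=\sum_{0<\nu_j\le K}\min(\lambda_j^{-1},K^{2\beta-d-3})$.

**Proposition D.1.** For every portfolio, there are $c,K_0>0$ such that

$$R_n\ge c\min\{K^{-2\beta},\,K^k\overline N(K)/n\}\qquad(n\ge1,\ K\ge K_0).$$

*Proof.* Use the modes whose signal and background frequencies are both at most $K$. Put

$$\overline\lambda_\psi=\max(\lambda_\psi,K^{d+3-2\beta}),\qquad \Sigma=\sum_\psi\overline\lambda_\psi^{-1}\asymp K^k\overline N(K).$$

Take $s=\min(1/n,c_0K^{-2\beta}/\Sigma)$ and $\tau_\psi^2=s/\overline\lambda_\psi$. Give $X_\psi$ the density $\cos^2(\pi x/2)$ on $[-1,1]$.

Then $\|v\|^2\le s\Sigma\le c_0K^{-2\beta}$. For small $c_0$, we have $\|v\|_\beta\le Q/2$, so the prior is supported in $\mathcal G$. By (21), the sum in (23) is at least $cs\Sigma$. The subtracted term is $o(\sqrt{s\Sigma})$ as $K\to\infty$, uniformly in $n$. □

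## E PROOFS OF THE BUDGET THEOREMS

*Proof of Theorem 5.2.* For (a), use Proposition 3.1(a) with $\omega<1/6$ and apply Theorem 5.1(b).

For (b), suppose $N(K)=O(K^m)$. Then $\lambda_j^{-1}\le N(\nu_j)\le C\nu_j^m$, so the portfolio has exponent $m/2$. Proposition C.1 and Lemma B.3(a), with $K=n^{1/(2\beta+d)}$, give $R_n=O(\mathcal P(n))$.

Conversely, suppose $R_n=O(\mathcal P(n))$. For large $K$, take $n=\lfloor K^{2\beta+k}\overline N(K)\rfloor$. Proposition D.1 gives $R_n\ge cK^{-2\beta}$, which forces $n\le CK^{2\beta+d}$. Thus $\overline N(K)\le CK^m$. Since $2\beta-d-3>m$, no summand of $\overline N(K)$ is truncated for large $K$. Hence $N(K)=O(K^m)$.

For (c), passing to a quotient group can only increase the number of returns of a walk. One channel generates a quotient of $\mathbb Z$. Two commuting channels generate a quotient of $\mathbb Z^2$. Both walks are recurrent by Pólya's theorem, so Theorem 5.1(a) excludes $q<q_*$. For $q\ge q_*$, Proposition 3.1(b) and Theorem 5.1(b) apply almost surely.

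A nonabelian compact connected Lie group is nonsolvable. Almost every tuple in it therefore freely generates a free group (Epstein, 1971). The network is then the $2q$-regular tree, with escape probability $(2q-2)/(2q-1)$. In a torus, almost every tuple is a basis of a subgroup $\mathbb Z^q$. In each case, every other portfolio generates a quotient of this group, so its capacity is no larger. □

*Proof of Theorem 5.3.* A faithful transitive abelian action identifies $\mathcal M$ with a flat torus. Its frequencies are comparable to $|\xi|$, for $\xi\in\mathbb Z^m$. By (12),

$$\lambda_\xi\asymp\max_e\operatorname{dist}(\xi\cdot\theta_e,\mathbb Z)^2.$$

For $\delta\le1$, partition $\mathbb T^q$ into $O(\delta^{-q/2})$ cells of diameter at most $c\sqrt\delta$. Map the lattice points in a box of side $cK$ to $(\xi\cdot\theta_e)_e$. Taking differences within a fullest cell gives

$$M(K,\delta)\ge cK^m\delta^{q/2}-1.$$

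For $q=1$, the choice $\delta=CK^{-2m}$ gives $\overline N(K)\ge cK^{2m}$. For $q=2$,

$$\overline N(K)\ge\int_{CK^{-m}}^1M(K,\delta)\,\delta^{-2}d\delta\ge cK^m\log K.$$

Proposition D.1 gives the stated lower bounds with, respectively,

$$K=n^{1/(2\beta+d+m)},\qquad K=(n/\log n)^{1/(2\beta+d)}. \tag{26}$$

For every $m$ and $q$, there are translations satisfying

$$\max_e\operatorname{dist}(\xi\cdot\theta_e,\mathbb Z)\ge c|\xi|^{-m/q}\qquad(\xi\ne0)$$

(Schmidt, 1969). These are exactly the portfolios with exponent $m/q$. For them, the set $\{\xi:\lambda_\xi\le\delta\}$ contains zero and is $c\delta^{-q/(2m)}$-separated. Hence $M(K,\delta)=0$ for $\delta<cK^{-2m/q}$, and $M(K,\delta)\le CK^m\delta^{q/2}$ otherwise.

Dyadic summation gives $N(K)\le CK^{2m}$ for $q=1$ and $N(K)\le CK^m\log(2K)$ for $q=2$. Lemma B.3(a) and Proposition C.1, with the cutoffs (26), give the matching upper bounds. □
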